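\documentclass[a4paper]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ve}[1]{\boldsymbol{#1}}

\title{A Short Proof of the Sphere Packing Bound for a Single Tandem Duplication or Palindromic Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In this work, we give a short and self-contained proof of the upper bound of Lenz, Wachter-Zeh and Yaakobi on codes correcting a single tandem duplication or a single palindromic deletion of fixed length $\ell$. One counting argument covers both error types, every alphabet size $q\geq 2$ and every $\ell\geq 1$. It needs neither a transform of the words nor a formula for the sphere sizes. It also avoids the monotonicity assumption behind the original derivation, which we show to fail for binary palindromic deletions of length $3$. We further obtain the equivalence of correcting $t$ tandem duplications and $t$ tandem deletions of length $\ell$ from one commuting square.
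\end{abstract}

\section{Introduction}
Data that is stored in the DNA of a living organism is copied whenever a cell divides, and a faulty copy may contain some segment twice. The repeated segment follows the original one, either unchanged in a \emph{tandem} duplication or reversed in a \emph{palindromic} duplication. For instance, repeating the segment $CTG$ of $ACTGA$ gives $ACTG\underline{CTG}A$ in the first case and $ACTG\underline{GTC}A$ in the second. Removing such a repeat is called a tandem, respectively palindromic, deletion. Lenz, Wachter-Zeh and Yaakobi \cite[Theorem 2]{Lenz17} bounded the size of a code correcting one tandem duplication or one palindromic deletion of fixed length by a sum of reciprocal deletion sphere sizes. The aim of this paper is to prove that bound directly from the definitions.

Weighting the channel outputs by reciprocal sphere sizes is due to Kulkarni and Kiyavash \cite{Kulkarni13}, and the method was developed for general channels in \cite{Fazeli15,Cullina16}. In \cite{Lenz17}, the bound is deduced from \cite{Fazeli15}, where a sum of this form is obtained under the assumption of \emph{monotonicity}, meaning that an error never enlarges the sphere. The journal version \cite{Lenz19} verifies this assumption for tandem deletions, using the $\ell$-step derivative and the zero signature of \cite{Jain17}, and states its bound for tandem errors only. For palindromic deletions the assumption is false in general (Example~\ref{ex:monotone}), and we know of no earlier proof that covers them for all $\ell$. Palindromic \emph{duplication} correcting codes form a different class \cite{Lenz17}, for which bounds can be found in \cite{Zabokritskiy26}.

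We replace monotonicity by a weaker fact that holds for both error types: a deletion of length $\ell$ enlarges the sphere by at most $2\ell-2$ words. This loss is paid for by the $q^\ell$ ways to extend a shortened word back to full length, because $q^\ell\geq 2\ell$.

\subsection{Preliminaries}
Throughout, $q\geq 2$ and $n\geq\ell\geq 1$ are integers, and all errors have length $\ell$. Words are over $\mathbb{Z}_q$, the length of $\ve{x}$ is $|\ve{x}|$, and juxtaposition denotes concatenation. Fix any map $f:\mathbb{Z}_q^\ell\to\mathbb{Z}_q^\ell$. An \emph{$f$-deletion at position $i$} is the operation
\[
\ve{u}\,\ve{v}\,f(\ve{v})\,\ve{w}\;\longmapsto\;\ve{u}\,\ve{v}\,\ve{w},\qquad |\ve{u}|=i,\quad |\ve{v}|=\ell .
\]
Its \emph{window} consists of the coordinates $i+1,\dots,i+2\ell$, which hold $\ve{v}f(\ve{v})$. If $f$ is the identity, this is a tandem deletion $\tau^\delta$, and the inverse operation is a tandem duplication $\tau$. If $f$ is the reversal, it is a palindromic deletion $\pi^\delta$.

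For an error type $\epsilon$, the sphere $S_{\epsilon,t}(\ve{x})$ is the set of words obtained from $\ve{x}$ by at most $t$ errors, and $S_\epsilon(\ve{x})=S_{\epsilon,1}(\ve{x})$. A code $\mathcal{C}\subseteq\mathbb{Z}_q^n$ corrects $t$ errors of type $\epsilon$ if the spheres $S_{\epsilon,t}(\ve{c})$, $\ve{c}\in\mathcal{C}$, are pairwise disjoint. For $f$-deletions, we write $D(\ve{x})$ for the set of results of exactly one deletion in $\ve{x}$, and
\[
d(\ve{x})=|D(\ve{x})|,\qquad S(\ve{x})=\{\ve{x}\}\cup D(\ve{x}),\qquad |S(\ve{x})|=d(\ve{x})+1 .
\]
A word $\ve{x}$ is \emph{irreducible} if $d(\ve{x})=0$, and \emph{reducible} otherwise.

\section{Equivalence of Duplication and Deletion Codes for Tandem Errors}
The equivalence below is Theorem 1 of \cite{Lenz17}, an analogue of Levenshtein's theorem on insertions and deletions \cite{Levenshtein66}. We derive it from a diamond property by the standard tiling argument of rewriting theory \cite{Baader98}. Fixed-length duplications have been studied as a rewriting system in \cite{Leupold06,Leupold07}. We use the elementary fact that
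\begin{equation}\label{eq:square}
\text{erasing any $\ell$ consecutive symbols of $\ve{vv}$, where $|\ve{v}|=\ell$, leaves $\ve{v}$.}
\end{equation}

\begin{lemma}\label{lem:diamond}
Let $\epsilon\in\{\tau,\tau^\delta\}$. If $\ve{x},\ve{y}\in S_\epsilon(\ve{r})$, then $S_\epsilon(\ve{x})\cap S_\epsilon(\ve{y})\neq\emptyset$.
\end{lemma}
\begin{proof}
The claim is trivial if $\ve{x}=\ve{r}$ or $\ve{y}=\ve{r}$. Let $\ve{a},\ve{g},\ve{w}$ be words with $|\ve{a}|\geq\ell$, and let $\ve{b}$ and $\ve{b}'$ be the last $\ell$ symbols of $\ve{a}$ and of $\ve{ag}$. Since $\ve{a}$ and $\ve{ab}$ both end in $\ve{b}$, the word $\ve{abg}$ also ends in $\ve{b}'$. Hence every arrow in
\[
\begin{array}{ccc}
\ve{a}\,\ve{g}\,\ve{w} & \longrightarrow & \ve{a}\,\ve{b}\,\ve{g}\,\ve{w}\\
\downarrow & & \downarrow\\
\ve{a}\,\ve{g}\,\ve{b}'\ve{w} & \longrightarrow & \ve{a}\,\ve{b}\,\ve{g}\,\ve{b}'\ve{w}
\end{array}
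\]
is a tandem duplication. Any two duplications in $\ve{r}$ are the arrows leaving the upper left corner of such a square. Any two deletions in $\ve{r}$ that remove disjoint blocks reverse the arrows entering the lower right corner of such a square. In both cases the opposite corner is the required word. If two deletions remove overlapping blocks, the left block lies in the window of the other deletion, and $\ve{x}=\ve{y}$ by \eqref{eq:square}. \qed
\end{proof}

\begin{theorem}\label{thm:equivalence}
For every $t\geq1$, a code corrects $t$ tandem duplications of length $\ell$ if and only if it corrects $t$ tandem deletions of length $\ell$.
\end{theorem}
\begin{proof}
Let $\epsilon$ be either of the two error types, and suppose that the radius-$t$ spheres of $\ve{x}$ and $\ve{y}$ for the other type share a word $\ve{r}$. Then $\ve{x},\ve{y}\in S_{\epsilon,t}(\ve{r})$. Take chains $\ve{r}=\ve{r}_{0,0},\dots,\ve{r}_{t,0}=\ve{x}$ and $\ve{r}=\ve{r}_{0,0},\dots,\ve{r}_{0,t}=\ve{y}$ in which each word lies in the sphere $S_\epsilon$ of its predecessor. By Lemma~\ref{lem:diamond}, we can successively choose $\ve{r}_{i+1,j+1}\in S_\epsilon(\ve{r}_{i+1,j})\cap S_\epsilon(\ve{r}_{i,j+1})$ for $0\leq i,j<t$. Then $\ve{r}_{t,t}\in S_{\epsilon,t}(\ve{x})\cap S_{\epsilon,t}(\ve{y})$. \qed
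\end{proof}

\section{Sphere Sizes under Deleting and Appending a Block}
In this section $f$ is arbitrary. Instead of computing $d(\ve{x})$, we bound how much it can grow when $\ell$ symbols are deleted or appended.

\subsection{Deleting a Block}
\begin{lemma}\label{lem:delete}
If $\ve{y}\in D(\ve{c})$, then $d(\ve{y})\leq d(\ve{c})+2\ell-2$.
\end{lemma}
\begin{proof}
Write $\ve{c}=\ve{abw}$ and $\ve{y}=\ve{aw}$, where $\ve{a}=\ve{uv}$, $\ve{b}=f(\ve{v})$ and $|\ve{u}|=i$. The deletions in $\ve{y}$ at positions $j$ with $0<|j-i|<\ell$ give at most $2\ell-2$ words. There are three other cases.
\begin{itemize}
\item If $j\leq i-\ell$, the window lies in $\ve{a}$. The result is $\ve{a}'\ve{w}$ with $\ve{a}'\in D(\ve{a})$, and $\ve{a}'\ve{bw}\in D(\ve{c})$.
\item If $j\geq i+\ell$, the window lies in $\ve{w}$. The result is $\ve{aw}'$ with $\ve{w}'\in D(\ve{w})$, and $\ve{abw}'\in D(\ve{c})$.
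\item If $j=i$, then $\ve{w}=\ve{bw}'$. The result is $\ve{aw}'$, and $\ve{abw}'=\ve{y}\in D(\ve{c})$.
\end{itemize}
In each case, the result arises from a word of $D(\ve{c})$ by erasing a copy of $\ve{b}$ either at the coordinates $i+1,\dots,i+\ell$ or at the coordinates $i+\ell+1,\dots,i+2\ell$. If a word has $\ve{b}$ in both places, the two erasures give the same word. Therefore the three cases together give at most $d(\ve{c})$ words. \qed
\end{proof}

\subsection{Appending a Block}
\begin{lemma}\label{lem:append}
For every word $\ve{y}$, the average of $d(\ve{yz})$ over all $\ve{z}\in\mathbb{Z}_q^\ell$ is at most $d(\ve{y})+1$.
\end{lemma}
\begin{proof}
The deletions in $\ve{yz}$ whose window lies in $\ve{y}$ give $d(\ve{y})$ words. Every other window ends at the $k$-th symbol of $\ve{z}$ for some $1\leq k\leq\ell$. Its first half lies in $\ve{y}$ and prescribes its second half, and thus the first $k$ symbols of $\ve{z}$. So this deletion is possible for at most a fraction $q^{-k}$ of all $\ve{z}$, and $\sum_{k=1}^{\ell}q^{-k}<1$. \qed
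\end{proof}

\section{The Bound on the Code Size}
Let $I(n)$ be the number of irreducible words of length $n$, and put
\[
m(\ve{y})=\max\{1,\;d(\ve{y})-2\ell+2\}.
\]
The inequality between the outer terms of \eqref{eq:bound} below is the bound of \cite[Theorem 2]{Lenz17}. The first step of the proof is the weighting argument of \cite{Kulkarni13}, with irreducible words counted separately as in \cite{Lenz19}.

\begin{theorem}\label{thm:bound}
Let $q\geq2$, $n\geq\ell\geq1$ and $f:\mathbb{Z}_q^\ell\to\mathbb{Z}_q^\ell$. Every code $\mathcal{C}\subseteq\mathbb{Z}_q^n$ correcting a single $f$-deletion satisfies
\begin{equation}\label{eq:bound}
|\mathcal{C}|\;\leq\; I(n)+\sum_{\ve{y}\in\mathbb{Z}_q^{n-\ell}}\frac{1}{m(\ve{y})}\;\leq\;\sum_{\ve{x}\in\mathbb{Z}_q^n\cup\mathbb{Z}_q^{n-\ell}}\frac{1}{|S(\ve{x})|}.
\end{equation}
In particular, \eqref{eq:bound} holds with $S=S_{\pi^\delta}$ for codes correcting a single palindromic deletion, and with $S=S_{\tau^\delta}$ for codes correcting a single tandem duplication.
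\end{theorem}
\begin{proof}
At most $I(n)$ codewords are irreducible. If $\ve{c}$ is a reducible codeword, Lemma~\ref{lem:delete} gives $m(\ve{y})\leq d(\ve{c})$ for all $\ve{y}\in D(\ve{c})$, so $\sum_{\ve{y}\in D(\ve{c})}1/m(\ve{y})\geq1$. The sets $D(\ve{c})$ are pairwise disjoint, which proves the first inequality.

For the second one, assign to each $\ve{y}\in\mathbb{Z}_q^{n-\ell}$ the set
\[
E(\ve{y})=\begin{cases}
\{\ve{y}\}, & \text{if $\ve{y}$ is irreducible,}\\
\{\ve{y}\}\cup\{\ve{yz}:\ve{z}\in\mathbb{Z}_q^\ell\}, & \text{if $\ve{y}$ is reducible.}
\end{cases}
\]
These sets are pairwise disjoint. Since an extension of a reducible word is reducible, they avoid the irreducible words of length $n$, which contribute $I(n)$ to the right-hand side of \eqref{eq:bound}. It remains to show that $E(\ve{y})$ contributes at least $1/m(\ve{y})$. For irreducible $\ve{y}$ it contributes $1$. For reducible $\ve{y}$, the average of $|S(\ve{x})|$ over $\ve{x}\in E(\ve{y})$ is at most $d(\ve{y})+2\leq m(\ve{y})+2\ell$ by Lemma~\ref{lem:append}. The inequality between the harmonic and the arithmetic mean, together with $q^\ell\geq2\ell$ and $m(\ve{y})\geq1$, yields
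\[
\sum_{\ve{x}\in E(\ve{y})}\frac{1}{|S(\ve{x})|}\;\geq\;\frac{q^\ell+1}{m(\ve{y})+2\ell}\;\geq\;\frac{1+2\ell}{m(\ve{y})+2\ell}\;\geq\;\frac{1}{m(\ve{y})}.
\]
The last statement follows by taking for $f$ the reversal, respectively the identity, and using Theorem~\ref{thm:equivalence} with $t=1$ in the latter case. \qed
\end{proof}

\subsection{Comparison with the Monotonicity Argument}
The proof is complete at this point, and we now relate it to the earlier approach. By \cite[Lemma 5]{Fazeli15}, monotonicity implies that the weights $1/|S(\ve{x})|$ add up to at least $1$ on every sphere. For palindromic deletions, both the assumption and this conclusion can fail.

\begin{example}\label{ex:monotone}
Let $q=2$, $\ell=3$ and $\ve{c}=(00111100011)$. The only palindrome of length $6$ in $\ve{c}$ is $(011110)$, so $S_{\pi^\delta}(\ve{c})=\{\ve{c},\ve{y}\}$ with $\ve{y}=(00110011)$. The word $\ve{y}$ contains the palindromes $(001100)$ and $(110011)$, and $S_{\pi^\delta}(\ve{y})=\{\ve{y},(00111),(00110)\}$. Thus the sphere grows, and the weights on $S_{\pi^\delta}(\ve{c})$ add up to $\frac12+\frac13<1$.
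\end{example}

The palindromic case therefore cannot be read off from that lemma for general $\ell$. Our proof takes the missing weight from the extensions $\ve{yz}$, which need not lie in the sphere of any codeword.

For tandem errors, the argument of \cite{Lenz17,Lenz19} passes to the $\ell$-step derivative, splits it into trunk and zero signature, computes the sphere sizes from the signature, and deduces monotonicity. None of these steps was needed above. Tandem monotonicity itself can also be had without them.

\begin{remark}
If $f$ is the identity, the positions excluded in the proof of Lemma~\ref{lem:delete} cost nothing. Here $\ve{b}=\ve{v}$, $\ve{c}=\ve{uvvw}$ and $\ve{y}=\ve{uvw}$. For $i<j<i+\ell$, the window lies in $\ve{vw}$ and the removed block lies in $\ve{w}$, so the result is some $\ve{uvw}'$ with $\ve{uvvw}'\in D(\ve{c})$. For $i-\ell<j<i$, the window contains $\ve{v}$, so by \eqref{eq:square} the result is $\ve{uw}$, which arises from $\ve{y}\in D(\ve{c})$ by erasing $\ve{b}$ at the coordinates $i+1,\dots,i+\ell$. Both kinds of results are already counted in that proof, and hence $d(\ve{y})\leq d(\ve{c})$.
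\end{remark}

For tandem errors, the first inequality of \eqref{eq:bound} thus holds with $\max\{1,d(\ve{y})\}$ in place of $m(\ve{y})$. This recovers the single-error case of the sharper bound in \cite[Corollary 1]{Lenz19}. That corollary also treats several tandem errors, whereas Theorem~\ref{thm:bound}, like the bound of \cite{Lenz17}, concerns a single error.

\end{document}
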